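# Learning Consumer Choice with Unknown Marginals: Optimal Rates in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller observes one choice per customer and must predict demand for assortments that it has never offered. The nonparametric marginal distribution model (MDM) is a flexible hypothesis for this task, but finding its best fit to noisy data is NP-hard, and its data requirements have been unknown. This paper determines them, up to logarithmic factors, for three problems with $n$ products. From $T$ transactions on arbitrary assortments, the minimax share-weighted absolute prediction error is of order $(n/T)^{1/3}$. Learning the choice probabilities of every assortment to total variation error $\epsilon$ takes on the order of $n^2/\epsilon^3$ customers. Assortment optimization with unknown marginals has minimax regret of order $(nT)^{2/3}$. All three rates are attained in polynomial time. They require no parametric form, density bound or common shape for the marginals, and no lower bound on the choice probabilities. The prediction guarantee also extends to data that violate the MDM hypothesis.

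## 1. Introduction

A choice model lets a firm transfer what it has seen on some offer sets to others. The need for this transfer is severe. A universe of $n$ products has $2^n-1$ assortments, and each customer reveals a single choice from one of them.

For the multinomial logit model (MNL), the cost of the transfer is well understood. All assortments can be learned to error $\epsilon$ from $\Theta(n\log n/\epsilon^2)$ customers (Chierichetti et al. 2026). Revenue can be optimized over $T$ periods with regret of order $\sqrt{nT}$, up to logarithms, when no product is more attractive than the outside option (Agrawal et al. 2019). These results rely on proportional substitution. The general random utility model (RUM) drops that restriction, but published algorithms for learning it on all assortments use superpolynomially many observations (Chierichetti et al. 2024). It is therefore of interest to find a nonparametric model whose statistical and computational costs are both polynomial.

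### 1.1 The model and the research questions

The marginal distribution model of Natarajan et al. (2009) is a candidate. It assigns each product an arbitrary marginal utility distribution. It contains MNL and the additive perturbed utility model of Fudenberg et al. (2015).

Ruan et al. (2022) showed that choice probabilities are consistent with MDM exactly when they are compatible with a ranking of the assortments. They also showed that MDM and RUM do not contain each other, and that the MDM-representable probabilities have positive measure. Their characterization gives a linear program for testing exact probabilities.

Observed frequencies are rarely exact. In that case, the procedure of Ruan et al. first computes the best-fitting MDM, which they prove is NP-hard. Its prediction intervals for new assortments come with no bound on their width, and the authors identify sampling uncertainty as a subject for further research. Three questions thus remain.

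1. Can MDM predict efficiently from raw transactions, even if no assortment is offered twice?
2. Can polynomially many experiments determine demand on all assortments?
3. How much revenue must a seller give up because the marginals are unknown?

### 1.2 Contributions

We answer each question with a polynomial-time algorithm and a lower bound that matches it up to logarithmic factors. The notation $\tilde O$ hides such factors.

**Prediction from individual transactions.** We give a forecaster with error $\tilde O((n/T)^{1/3})$ in the absolute deviation loss used by Ruan et al. The assortments may be chosen adversarially. The forecaster does not fit an MDM. It uses a family of rank tests, one of which detects every inaccurate forecast, and it passes all of these tests by means of semidefinite optimization.

**Learning all assortments.** We give an adaptive experiment that uses $\tilde O(n^2/\epsilon^3)$ customers and returns an MDM that is $\epsilon$-accurate on every assortment. Each experiment supplies new information about pairs of products, and we show that the supply of such information is limited.

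**Assortment optimization.** We give a policy with regret $\tilde O((nT)^{2/3})$. It accommodates cardinality and shelf-space constraints. The matching lower bound holds even without constraints.

**Table 1. Summary of the results**

| Task | Polynomial-time guarantee | Lower bound (Theorem 4) |
|---|---|---|
| Prediction loss after $T$ transactions | $\tilde O((n/T)^{1/3})$, Theorem 1 | $\Omega((n/T)^{1/3})$ |
| Customers needed to learn all assortments | $\tilde O(n^2/\epsilon^3)$, Theorem 2 | $\Omega(n^2/\epsilon^3)$ |
| Regret over $T$ periods | $\tilde O((nT)^{2/3})$, Theorem 3 | $\Omega((nT)^{2/3})$ |

Section 2 reviews earlier work and defines MDM, and Section 3 gives a discrete representation of it. Sections 4–6 treat the three tasks. Section 7 gives the lower bounds, Section 8 discusses limitations, and Section 9 concludes. Proofs not given in the text are in the electronic companion (EC) that follows the references.

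## 2. Related literature and a description of MDM

### 2.1 On the guarantees available for other nonparametric models

Farias et al. (2013) initiated robust prediction over all RUMs consistent with the data. Falahatgar et al. (2018) learn all pairwise choice probabilities under stochastic transitivity conditions from $\tilde O(n/\epsilon^3)$ comparisons, but they do not treat larger assortments.

The MDM characterization resembles statistical seriation, in which the columns of a matrix are monotone after an unknown permutation of its rows (Flammarion et al. 2019). In seriation every row is observed. Here the rows are assortments, and almost none are observed.

### 2.2 The marginal distribution model and its estimation

Let $\mathcal N=\{1,\dots,n\}$ with $n\ge2$. An assortment is a nonempty set $S\subseteq\mathcal N$. An outside option, if present, is one of the products. A choice model $p$ specifies, for each $S$, a vector $p_S=(p_{i,S}:i\in S)$ in the probability simplex $\Delta_S$.

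Under MDM, product $i$ has utility $\nu_i+\tilde\epsilon_i$, where $\tilde\epsilon_i$ has distribution function $F_i$. Among the joint distributions with these marginals, the model selects one that maximizes the expected maximum utility. We make the standard assumption that each $F_i$ is absolutely continuous, is strictly increasing on its support, and has a finite mean. The choice probabilities are then

$$p_{i,S}=1-F_i(\lambda_S-\nu_i),\qquad i\in S, \tag{1}$$

where $\lambda_S$ makes them sum to one (Natarajan et al. 2009, Mishra et al. 2014). Consequently,

$$p_{i,S}<p_{i,S'}\ \Longrightarrow\ \lambda_S>\lambda_{S'}\qquad\text{for all } i\in S\cap S'. \tag{2}$$

Ruan et al. (2022, Theorem 1) prove that (2), together with a condition on ties, characterizes MDM.

We call any choice model *ranked* if it satisfies (2) for some numbers $\lambda_S$. Our upper bounds hold for all ranked models, and our lower bounds hold for MDMs. A ranked model has the *no-crossing property*: there are no $i,j\in S\cap S'$ with $p_{i,S}>p_{i,S'}$ and $p_{j,S}<p_{j,S'}$.

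Mishra et al. (2014) estimate parametric marginals by maximum likelihood, and Yan et al. (2022) estimate marginals from pricing experiments. Lin et al. (2026) give convex estimators for perturbed utility models with a known perturbation. When the perturbation is learned from a finite basis, their consistency result requires the global solution of a bilevel problem. For known marginals, Sun et al. (2020) show that assortment optimization is NP-hard and that profit-nested assortments give a $1/2$-approximation. We know of no earlier bound that is polynomial in $n$, for arbitrary unknown marginals, on any of the three tasks studied here.

### 2.3 Related learning techniques

Our forecaster follows the principle of defensive forecasting (Vovk et al. 2005, Foster and Hart 2021). Specifically, it uses the reduction of Farina and Perdomo (2026) from passing a family of tests to online learning over that family. The factorization of ranking matrices is the one underlying Hazan et al. (2017), and the log-determinant regularizer is due to Christiano (2014). Kalai and Sastry (2009) gave an early efficient method for learning an unknown monotone link without minimizing the fitting error.

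Our experiment is in the spirit of learners that recognize when they cannot yet predict (Li et al. 2008). We also use phased elimination (Even-Dar et al. 2006) and standard change-of-measure arguments for bandits (Auer et al. 2002, Kleinberg and Leighton 2003).

The new ingredients are the rank test in Lemma 3, the certification and progress arguments in Section 5, and the construction in Section 7.

## 3. A discrete representation of MDM

For $x,q\in\Delta_S$, write

$$\mathrm{TV}(x,q)=\tfrac12\sum_{i\in S}|x_i-q_i|,\qquad \mathrm{loss}(x,q)=\sum_{i\in S}q_i|x_i-q_i|.$$

The second quantity is the absolute deviation loss in the experiments of Ruan et al. (2022). Both are convex in $x$, and $\mathrm{loss}\le\mathrm{TV}$.

Condition (2) ranks exponentially many assortments. We first replace it by a ranking of polynomially many product–share pairs.

**Lemma 1.** *Let $p$ be ranked and let $Z\subset[0,1]$ be finite. There is a linear order $\prec$ on $\mathcal N\times Z$, increasing in the second coordinate for each product, such that for every $S$ and all $i,j\in S$,*

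$$z\le p_{i,S}\ \text{ and }\ z'>p_{j,S}\quad\Longrightarrow\quad (i,z)\prec(j,z').$$

*Proof.* Put $\kappa(i,z)=\min\{-\lambda_{S'}: i\in S',\ p_{i,S'}\ge z\}$. The set is nonempty because it allows $S'=\{i\}$.

Let $i\in S$. If $z\le p_{i,S}$, then $\kappa(i,z)\le-\lambda_S$. If $z>p_{i,S}$, then (2) gives $\kappa(i,z)>-\lambda_S$. Since $\kappa(i,\cdot)$ is nondecreasing, it suffices to order the pairs lexicographically by $(\kappa(i,z),z,i)$. ∎

Conversely, such an order on a uniform grid defines a choice model. A *$Q$-word* $w$ is a sequence of $nQ$ letters in which every product occurs $Q$ times. Let $w_i(h)$ be $1/Q$ times the number of occurrences of $i$ among the first $h$ letters.

Define $p^w_S$ by reading the first $Q$ letters that belong to $S$ and choosing one of them uniformly. Equivalently, $p^w_{i,S}=w_i(h)$ for any $h$ with $\sum_{i\in S}w_i(h)=1$. This is the greedy rule for separable resource allocation (Fox 1966). When $Q=1$, it is choice by a preference list.

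**Lemma 2.** *For every word $w$ and every $\gamma\in(0,1)$, there is an explicit MDM $p$ with $\mathrm{TV}(p_S,p^w_S)\le\gamma$ for all $S$.*

The proof is in Section EC.1.

## 4. Prediction from individual transactions

### 4.1 A finite-sample guarantee

In period $t=1,\dots,T$, an assortment $S_t$ with at most $k$ products is revealed. The seller announces a forecast $x_t\in\Delta_{S_t}$ and then observes one choice $y_t$, drawn from an unknown $q_t\in\Delta_{S_t}$. Both $S_t$ and $q_t$ may depend arbitrarily on the past.

**Theorem 1 (Prediction in polynomial time).** *Let $T\ge n$. There is a deterministic forecaster, with running time polynomial in $n$ and $T$, for which the following holds. For any ranked model $p$, put*

$$\beta=\frac1T\,\mathbb E\sum_{t=1}^T\mathrm{TV}(q_t,p_{S_t}),\qquad \xi=C\Big(\frac nT\Big)^{1/3}(\log T)^{3/2},$$

*where $C$ is an absolute constant. Then*

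$$\frac1T\,\mathbb E\sum_{t=1}^T\mathrm{loss}(x_t,q_t)\le14\beta+6\xi,$$

$$\frac1T\,\mathbb E\sum_{t=1}^T\mathrm{TV}(x_t,q_t)\le\beta+\min\big\{k(2\beta+\xi),\ 2\sqrt{2\beta+\xi}\big\}.$$

If customers follow an MDM, we may take $\beta=0$. Then $\tilde O(n/\epsilon^3)$ transactions give loss $\epsilon$. Moreover, $\tilde O(n)$ transactions give any fixed total variation error, whatever the sizes of the assortments. If customers do not follow an MDM, the additional loss is at most a constant times their average total variation distance from the nearest MDM.

### 4.2 A rank test for inaccurate forecasts

Let $\eta=(n/T)^{1/3}$. Let $Z$ consist of $0$ and the numbers $(\eta/n)(1+\eta)^l\le1$ for integers $l\ge0$. Put $V=\mathcal N\times Z$ and $d=|V|=O(n\eta^{-1}\log T)$.

For $x\in\Delta_S$, let $z_i$ be $x_i$ rounded down to $Z$. Since $x_i-z_i\le\eta/n+\eta x_i$,

$$\sum_{i\in S}(x_i-z_i)\le2\eta. \tag{3}$$

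For a matrix $M\in[-1,1]^{V\times V}$, define the scores

$$\theta^M_i(x)=\sum_{j\in S}\mu_j\,M\big((i,z_i),(j,z_j)\big),\qquad \mu_j=\frac12\Big(x_j+\frac1{|S|}\Big).$$

The *sign matrix* of a linear order on $V$ has entry $1$ at $(a,a')$ if $a'\prec a$, entry $-1$ if $a\prec a'$, and zero diagonal. Let $M^*$ be the sign matrix of the order in Lemma 1. The next lemma shows that this single matrix detects forecast errors on all assortments.

**Lemma 3.** *For any $S$ and $x\in\Delta_S$, put $G=\langle\theta^{M^*}(x),x-p_S\rangle+8\eta$. Then*

$$\mathrm{TV}(x,p_S)\le|S|\,G,\qquad \mathrm{TV}(x,p_S)^2\le4G,\qquad \mathrm{loss}(x,p_S)\le6G.$$

*Proof.* Abbreviate $p_i=p_{i,S}$, $\theta_i=\theta_i^{M^*}(x)$ and $\omega_i=|x_i-p_i|$. Order the products of $S$ by their pairs $(i,z_i)$. By Lemma 1, all of $D=\{i:z_i\le p_i\}$ precedes all of $U=\{i:z_i>p_i\}$. With $\theta_*=\mu(D)-\mu(U)$,

$$\theta_i-\theta_*=\mu_i+2\mu\{j\in U:j\prec i\}\qquad(i\in U),$$

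$$\theta_*-\theta_i=\mu_i+2\mu\{j\in D:j\succ i\}\qquad(i\in D).$$

Both $x$ and $p_S$ sum to one, so $\langle\theta,x-p_S\rangle=\sum_i(\theta_i-\theta_*)(x_i-p_i)$. A term of this sum is negative only if $z_i\le p_i<x_i$. In that case its absolute value is at most $2(x_i-z_i)$. By (3),

$$G\ge\sum_{i\in S}|\theta_i-\theta_*|\,\omega_i\ge\sum_{i\in S}\mu_i\omega_i=\frac12\sum_{i\in S}x_i\omega_i+\frac{\mathrm{TV}(x,p_S)}{|S|}. \tag{4}$$

This proves the first claim.

The products with $x_i>p_i$ consist of $U$ and a set $D'\subseteq D$. They satisfy $\mu_i\ge\omega_i/2$, and $\omega(U)+\omega(D')=\mathrm{TV}(x,p_S)$. Hence

$$\sum_{i\in U}|\theta_i-\theta_*|\,\omega_i\ge\sum_{i\in U}\omega_i\Big(\frac{\omega_i}2+\sum_{j\in U,\,j\prec i}\omega_j\Big)=\frac{\omega(U)^2}2.$$

The same calculation in reverse order gives $\omega(D')^2/2$ for $D'$. Adding the two proves the second claim.

Finally,

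$$\sum_ip_i\omega_i\le\sum_ix_i\omega_i+\sum_{i:\,p_i>x_i}\omega_i^2\le2G+\mathrm{TV}(x,p_S)^2\le6G.\qquad∎$$

### 4.3 A polynomial-time forecaster

The matrix $M^*$ is unknown, and optimizing over sign matrices is a rank aggregation problem. A semidefinite relaxation is enough, because the forecaster can also pass the additional tests that the relaxation introduces. The next lemma is a version of known results (Hazan et al. 2017, Christiano 2014). Section EC.2 gives a proof.

**Lemma 4.** *Let $b=\lceil\log_2d\rceil$. Let $f_1,\dots,f_T$ be linear functionals on $\mathbb R^{V\times V}$ whose coefficients have $\ell_1$ norm at most $2$. There is a polynomial-time rule that computes $M_t\in[-1,1]^{V\times V}$ from $f_1,\dots,f_{t-1}$ such that every sign matrix $M$ satisfies*

$$\frac1b\sum_{t=1}^Tf_t(M)\le\sum_{t=1}^Tf_t(M_t)+13\sqrt{dT}.$$

*Proof of Theorem 1.* Let $J=\lceil2n/\eta^2\rceil$. In period $t$, obtain $M_t$ from Lemma 4. Starting from the uniform vector $x^1\in\Delta_{S_t}$, compute

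$$x^{l+1}=\Pi\Big(x^l-\sqrt{2/(nJ)}\ \theta^{M_t}(x^l)\Big),$$

where $\Pi$ is Euclidean projection onto $\Delta_{S_t}$. Announce $x_t=J^{-1}\sum_{l=1}^Jx^l$. After observing $y_t$, supply to Lemma 4 the functional

$$f_t(M)=\frac1J\sum_{l=1}^J\big\langle\theta^M(x^l),\,x^l-\mathbf 1_{y_t}\big\rangle,$$

where $\mathbf 1_y$ is the unit vector of $y$. Its coefficients have $\ell_1$ norm at most $2$.

The simplex has diameter at most $\sqrt2$, and the score vectors have Euclidean norm at most $\sqrt n$. Expanding $\|x^{l+1}-\mathbf 1_y\|_2^2$ and telescoping, as in Zinkevich (2003), gives $f_t(M_t)\le\sqrt{2n/J}\le\eta$ for every possible $y_t$. This step does not need the scores to be continuous in $x$. Lemma 4 now yields

$$\frac1T\sum_{t=1}^Tf_t(M^*)\le b\big(\eta+13\sqrt{d/T}\big).$$

Let $G_t$ be the average of the quantity $G$ in Lemma 3 over $x^1,\dots,x^J$. These vectors are determined before $y_t$ is drawn, and all scores lie in $[-1,1]$. Therefore

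$$\mathbb E f_t(M^*)\ge\mathbb E\big[G_t-8\eta-2\,\mathrm{TV}(q_t,p_{S_t})\big].$$

Since $b=O(\log T)$ and $\sqrt{d/T}=O(\eta\sqrt{\log T})$, we obtain $T^{-1}\mathbb E\sum_tG_t\le2\beta+\xi$.

By convexity, the three bounds of Lemma 3 hold for $x_t$ with $G_t$ in place of $G$. The total variation claim follows from the triangle inequality and Jensen's inequality. The other claim follows from

$$\mathrm{loss}(x,q)\le\sum_iq_i|x_i-p_{i,S}|+\mathrm{TV}(q,p_S)\le\mathrm{loss}(x,p_S)+2\,\mathrm{TV}(q,p_S).\qquad∎$$

Theorem 1 also applies to a historical sample of independent, identically distributed transactions. For a new assortment, average the $T$ forecasts computed from $M_1,\dots,M_T$. Since $M_t$ is independent of $S_t$, convexity gives the same bounds for a fresh assortment from the same distribution.

## 5. Learning all assortments from experiments

### 5.1 A uniform guarantee

An average guarantee may miss the particular assortment that a seller wishes to offer. We now let the seller choose assortments from a nonempty family $\mathcal F$ and ask for accuracy on all of $\mathcal F$. A customer who is offered $S$ chooses according to $p_S$, independently of the past.

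Call $\mathcal F$ *additive* if

$$\mathcal F=\Big\{S:\sum_{i\in S}v_i\in A\Big\},$$

where the $v_i$ are nonnegative integer vectors of fixed dimension, written in unary, and $A$ is a listed set. Examples are the family of all assortments and families with a mandatory outside option, a cardinality limit, or a shelf-space limit with polynomially bounded integer widths.

**Theorem 2 (Learning every assortment).** *Let $p$ be ranked, let $\mathcal F$ be any family, and let $\epsilon,\delta\in(0,1/2)$. There is an algorithm that offers only members of $\mathcal F$, uses*

$$O\Big(\frac{n^2}{\epsilon^3}\,(\log n)^8\log\frac n{\epsilon\delta}\Big)$$

*customers, and with probability at least $1-\delta$ returns a word $w$ such that $\mathrm{TV}(p^w_S,p_S)\le\epsilon$ for every $S\in\mathcal F$. If $\mathcal F$ is a union of additive families, the running time is polynomial in $n$, $1/\epsilon$, $\log(1/\delta)$ and the length of the description of $\mathcal F$.*

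Lemma 2 converts the output into an MDM with arbitrarily small additional error.

The idea of the proof is as follows. By the no-crossing property, the shares of two products trace a monotone curve as the assortment varies. A wrong prediction overstates one share and understates another. It therefore cannot lie near a point that has already been measured on the curve of that pair. Each curve has only $O(1/\epsilon)$ distinguishable points, which limits the number of useful experiments.

Two difficulties remain. An error may be spread over many products. Also, the algorithm must select experiments using its predictions rather than the true shares. We handle both by working at several scales.

### 5.2 Measurements and certificates

Let $\mathcal R$ be the set of powers of two in $[1,n]$. For $r\in\mathcal R$, put $c_r(z)=\min\{rz,1\}$. In this section the parameters are

$$\Lambda=4\sum_{l=1}^n\frac1l,\qquad \eta=\frac{\epsilon}{2\Lambda(64\Lambda+4)},\qquad \tau=(64\Lambda+2)\eta,$$

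$$\bar m=\Big\lceil\frac{108\,n^2|\mathcal R|^2}{\eta}\Big\rceil,\qquad L=\log\frac{2n|\mathcal R|^2(\bar m+1)}{\delta}.$$

All words are $Q$-words with $Q=\lceil n/\eta\rceil$. Any larger $Q$ also works, with running time polynomial in $Q$.

A *batch of order* $m\in\mathcal R$ offers one assortment $S$ to $\lceil3mL/\eta^2\rceil$ new customers and returns their choice frequencies $\hat p$. It is *accurate* if

$$|c_r(\hat p_i)-c_r(p_{i,S})|\le\eta\qquad\text{for all } i\in S\text{ and all } r\in\mathcal R\text{ with } r\le m.$$

Some batches are stored as *records* $e=(S_e,m_e,\hat p^{\,e})$. A word $w$ *fits* the records if, for each $e$, there is a position $h_e$ such that

$$|c_r(w_i(h_e))-c_r(\hat p^{\,e}_i)|\le2\eta\qquad\text{for all } i\in S_e\text{ and all } r\in\mathcal R\text{ with } r\le m_e.$$

This definition does not ask the numbers $w_i(h_e)$ to sum to one over $S_e$. That is why a fitting word is easy to compute.

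**Lemma 5.**

*a) Given the past, a batch is accurate with probability at least $1-2n|\mathcal R|\exp(-L)$.*

*b) If all records are accurate, a fitting word exists and can be found in polynomial time. This also holds if each record has its own tolerance $\eta\ge n/Q$.*

*c) Let $x,x'\in\Delta_S$ and $\sigma>0$. If $\mathrm{TV}(x,x')>\Lambda\sigma$, then for some $r\in\mathcal R$ at least $r$ products satisfy $c_r(x'_i)>c_r(x_i)+\sigma$.*

Fix $x\in\Delta_S$ and scales $r,s\in\mathcal R$, and put $m=\max\{r,s\}$. An ordered pair $(i,j)$ of distinct products in $S$ is *$\sigma$-open at $x$* if no record $e$ with $i,j\in S_e$ and $m_e\ge m$ satisfies both

$$|c_r(x_i)-c_r(\hat p^{\,e}_i)|\le\sigma\quad\text{and}\quad|c_s(x_j)-c_s(\hat p^{\,e}_j)|\le\sigma. \tag{5}$$

We use two kinds of sets of pairs at scales $r,s$.

- A *block* is a set $U\times D$, where $U,D\subseteq S$ are disjoint, $|U|=r$ and $|D|=s$.
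- A *spread* is a set of at least $m/2$ pairs in which each product appears first at most $m/r$ times and second at most $m/s$ times.

Such a set is $\sigma$-open if all its pairs are. The absence of open blocks will certify a prediction. The presence of an open spread will guarantee that an experiment is useful.

**Lemma 6.** *Suppose that all records are accurate. Let $x'$ be either $p_S$ or $p^{w'}_S$ for a fitting word $w'$. If $x\in\Delta_S$ and $\mathrm{TV}(x,x')>\Lambda(\sigma+2\eta)$, then at some scales there is a block that is $\sigma$-open at $x$.*

*Proof.* Apply Lemma 5(c) in both directions. This gives scales $r,s$ and disjoint sets $U,D$ of sizes $r,s$ such that

$$c_r(x'_i)>c_r(x_i)+\sigma+2\eta\quad(i\in U),\qquad c_s(x'_j)<c_s(x_j)-\sigma-2\eta\quad(j\in D).$$

Suppose that some $(i,j)\in U\times D$ is not open, and let $e$ be a record that witnesses (5). Then

$$c_r(x'_i)>c_r(\hat p_i^{\,e})+2\eta\quad\text{and}\quad c_s(x'_j)<c_s(\hat p_j^{\,e})-2\eta.$$

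If $x'=p_S$, accuracy gives $p_{i,S}>p_{i,S_e}$ and $p_{j,S}<p_{j,S_e}$. This contradicts the no-crossing property. Otherwise $x'$ is the restriction of $w'(h)$ to $S$ for some $h$. The definition of fit then gives both $h>h_e$ and $h<h_e$, again a contradiction. ∎

**Lemma 7.** *Given the records and a word $w$, there is a procedure that does one of the following:*

*(i) it returns some $S\in\mathcal F$, scales $r,s$, and a spread that is $\tau$-open at $p_S^w$;*

*(ii) it reports correctly that no $S\in\mathcal F$ has a block, at any scales, that is $\tau$-open at $p_S^w$.*

*For unions of additive families, the procedure runs in polynomial time.*

Lemmas 5 and 7 are proved in Section EC.3.

### 5.3 The algorithm and its analysis

Start with no records and repeat the following steps.

1. Compute a word $w$ that fits the records.
2. Apply Lemma 7. In case (ii), stop and return $w$. Otherwise let $S$ be the assortment found.
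3. Take batches on $S$ of orders $m=1,2,4,\dots$ in $\mathcal R$. Store the first batch for which, at some scales with $\max\{r,s\}=m$, at least $m/4$ pairs are $\eta$-open at its frequency vector $\hat p$. Return to Step 1.

The algorithm halts with an arbitrary word if a step cannot be completed, if it stores more than $\bar m$ records, or if it would use more than $8\bar mL/\eta^2$ customers.

*Proof of Theorem 2.* By Lemma 5(a), with probability at least $1-\delta$, all batches among the first $(\bar m+1)|\mathcal R|$ are accurate. We work on this event. It covers the first $\bar m+1$ passes through the loop.

*Step 3 always stores a record.* Put $x=p_S^w$. It suffices to find scales $r,s$ at which at least $\max\{r,s\}/4$ pairs are $2\eta$-open at the true vector $p_S$. These pairs will be $\eta$-open at the frequencies of an accurate batch of order $\max\{r,s\}$.

Suppose first that $\mathrm{TV}(x,p_S)>4\Lambda\eta$. Apply Lemma 6 at the vector $p_S$, with $x'=p^w_S$ and $\sigma=2\eta$. The resulting block has $rs\ge\max\{r,s\}$ pairs, as required.

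Otherwise $\|x-p_S\|_1\le8\Lambda\eta$. Consider the spread from Step 2, with its scales $r,s$ and $m=\max\{r,s\}$. If one of its pairs $(i,j)$ is not $2\eta$-open at $p_S$, then, because $\tau-2\eta=64\Lambda\eta$,

$$r|x_i-p_{i,S}|>64\Lambda\eta\quad\text{or}\quad s|x_j-p_{j,S}|>64\Lambda\eta.$$

At most $r/8$ products satisfy the first inequality, and they appear first in at most $m/8$ pairs. The second inequality likewise accounts for at most $m/8$ pairs. At least $m/4$ pairs remain.

*There are few records.* When a record is stored, charge it to the quadruples $(i,j,r,s)$ that justified storing it. Record $e$ is charged to at least $m_e/4$ quadruples.

Fix a quadruple. Its records give points $(c_r(\hat p_i^{\,e}),c_s(\hat p_j^{\,e}))$ in $[0,1]^2$. By openness, any two of these points differ by more than $\eta$ in some coordinate. They therefore occupy distinct cells of the grid of half-open squares of side $\eta$.

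The corresponding true points $(c_r(p_{i,S_e}),c_s(p_{j,S_e}))$ are totally ordered coordinatewise, by the no-crossing property. They meet at most $2/\eta+1\le3/\eta$ cells. Each empirical point lies in one of the nine cells around its true point. The quadruple is thus charged at most $27/\eta$ times, and

$$\sum_em_e\le4\,n^2|\mathcal R|^2\cdot\frac{27}\eta\le\bar m.$$

The algorithm therefore stops in Step 2 within $\bar m+1$ passes. The pass that stores $e$ uses at most $8m_eL/\eta^2$ customers. The total is at most $8\bar mL/\eta^2$, which is the stated bound. The running time follows from Lemmas 5(b) and 7.

*The output is accurate.* At termination, Lemma 6 gives $\mathrm{TV}(p^w_S,p_S)\le\Lambda(\tau+2\eta)=\epsilon/2$ for all $S\in\mathcal F$. It gives the same bound between $p^w_S$ and $p^{w'}_S$ for every other fitting word $w'$. Hence we have the stronger conclusion

$$\mathrm{TV}(p^{w'}_S,p_S)\le\epsilon\quad\text{for all } S\in\mathcal F\text{ and every word } w'\text{ that fits the final records.} \tag{6}$$

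This completes the proof. ∎

## 6. Assortment optimization with unknown marginals

Let product $i$ have a known revenue $\rho_i\in[0,1]$, and put $\mathrm{Rev}(S)=\sum_{i\in S}\rho_ip_{i,S}$. In each of $T$ periods, the seller offers some $S_t\in\mathcal F$ and observes one choice. The regret of a policy is

$$T\max_{S\in\mathcal F}\mathrm{Rev}(S)-\mathbb E\sum_{t=1}^T\mathrm{Rev}(S_t).$$

**Theorem 3 (Regret in polynomial time).** *For every additive family $\mathcal F$, there is a policy with regret $\tilde O((nT)^{2/3})$ under every ranked model. Its running time is polynomial in $n$, $T$ and the length of the description of $\mathcal F$.*

The policy applies Theorem 2 to successive families of nearly optimal assortments. This is possible because that theorem experiments only inside the family being learned. Conclusion (6) lets a single word summarize all earlier phases, so each family remains a small union of additive families. The proof is in Section EC.4.

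There is no conflict with the NP-hardness of exact assortment optimization, since the policy needs only inverse-polynomial additive accuracy.

## 7. Limits of learning under MDM

**Theorem 4 (Lower bounds).** *There are absolute constants $c,C>0$ for which the following statements hold, with no restriction on running time.*

*a) Let $T\ge n\ge C\log T$. There is a distribution over assortments of size $O(\log T)$ with the following property. For every predictor based on $T$ independent transactions, some MDM makes its expected loss on a fresh assortment at least $c(n/T)^{1/3}$. The same bound holds in total variation.*

*b) Let $\epsilon\le c$ and $n\ge C\log(1/\epsilon)$. Suppose that an algorithm learns every MDM on all assortments, to total variation error $\epsilon$, with probability at least $2/3$. Then it needs at least $cn^2/\epsilon^3$ customers in the worst case.*

*c) Let $T\ge n^2$ and $n\ge C\log T$. Let $\mathcal F$ consist of all assortments that contain a zero-revenue outside option. There are revenues for which every policy has regret at least $c(nT)^{2/3}$ under some MDM.*

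Some lower bound on $n$ is unavoidable. If $n$ is fixed and $T$ is large, each assortment can be estimated separately at the parametric rate.

The construction uses two classes of products and logarithmically many auxiliary products. Only an assortment with exactly one member of each class is informative. The auxiliary products select one of about $1/\epsilon$ points on the curve of that pair. This creates about $n^2/\epsilon$ places to hide a change of size $\epsilon$, and inspecting each place takes about $1/\epsilon^2$ customers. Section EC.5 gives the details.

At fixed accuracy, Theorems 1 and 4(b) separate two notions of learning MDM. Learning on average takes nearly linearly many customers, while learning every assortment takes quadratically many. Under MNL, nearly linearly many customers suffice even for the second task.

## 8. Limitations

Theorem 1 is optimal up to logarithms in the share-weighted loss for all assortment sizes. That loss is lenient when all shares are small. In total variation, the theorem needs $\tilde O(n\min\{k,1/\epsilon\}^3/\epsilon^3)$ transactions. This matches Theorem 4(a) for assortments of logarithmic size, but we have not determined the best polynomial-time rate for large assortments. Theorems 2 and 3 have no such gap.

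The forecasts in Theorem 1 need not themselves form an MDM. Theorems 2 and 3 assume that customers follow a ranked model exactly. We have not optimized constants, logarithmic factors or running times, and we have not tested the algorithms numerically.

## 9. Conclusions

Although MDM has unrestricted marginals and an NP-hard fitting problem, it supports polynomial-time prediction, learning and assortment optimization at the minimax rates, up to logarithmic factors. The ranking property that characterizes exact MDM probabilities is all the structure that these guarantees need. The results also give the cost of moving from MNL to MDM. Learning all assortments takes a factor of about $n/\epsilon$ more customers, and regret grows as $(nT)^{2/3}$ rather than $(nT)^{1/2}$.

---

# E-companion

## EC.1. Proof of Lemma 2

Extend each $w_i$ to $[0,nQ]$ by linear interpolation, and set

$$g_i(u)=\Big(1-\frac\gamma n\Big)w_i(u)+\frac\gamma n\cdot\frac u{nQ}.$$

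This function is piecewise linear and increases strictly from $0$ to $1$. Thus $F_i(t)=1-g_i(-t)$, for $t\in[-nQ,0]$, defines an admissible marginal. Take $\nu_i=0$. By (1), $p_{i,S}=g_i(u)$, where $u$ solves $\sum_{i\in S}g_i(u)=1$.

The vector $(w_i(u):i\in S)$ is within $\gamma$ of $p_S$ in $\ell_1$ norm. It is also coordinatewise comparable with $p^w_S$, because all the $w_i$ are nondecreasing. Its $\ell_1$ distance from $p^w_S$ therefore equals $|\sum_{i\in S}w_i(u)-1|$, which is at most $\gamma$. Hence $\|p_S-p^w_S\|_1\le2\gamma$. ∎

## EC.2. Proof of Lemma 4

Let $\mathcal X$ be the set of positive semidefinite $2d\times2d$ matrices with diagonal entries at most one. Let $M(X)$ be the upper right $d\times d$ block of $X$. Its entries lie in $[-1,1]$.

*Every sign matrix, divided by $b$, has the form $M(X)$.* Label the elements of $V$, in increasing order, by increasing binary strings of length $b$. Define vectors $\phi_a$ and $\psi_a$, indexed by binary strings, as follows. For each nonempty prefix $\pi$ of the label of $a$:

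- set $\phi_a(\pi)=1$ if $\pi$ ends in $1$, and $\phi_a(\pi)=-1$ otherwise;
- set $\psi_a(\pi')=1$, where $\pi'$ is $\pi$ with its last bit flipped.

All other coordinates are zero, so both vectors have squared norm $b$.

For $a\ne a'$, the supports of $\phi_a$ and $\psi_{a'}$ meet in exactly one string. It is the prefix of the label of $a$ that ends at the first bit where the two labels differ. For $a=a'$, the supports are disjoint. Thus $\langle\phi_a,\psi_{a'}\rangle$ is the $(a,a')$ entry of the sign matrix. The Gram matrix of these $2d$ vectors, divided by $b$, is the required $X$.

*The regularizer is strongly concave.* On $\mathcal X$, we have $0\le\log\det(I+X)\le\operatorname{tr}X\le2d$. Put $Y=I+X$. The second derivative of $-\log\det(I+X)$ in a symmetric direction $H$ is $\|Y^{-1/2}HY^{-1/2}\|_F^2$. Moreover,

$$|H_{aa'}|\le\sqrt{Y_{aa}Y_{a'a'}}\ \|Y^{-1/2}HY^{-1/2}\|_F\le2\,\|Y^{-1/2}HY^{-1/2}\|_F.$$

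So $\log\det(I+X)$ is $1/4$-strongly concave in the entrywise maximum norm.

*The rule.* Let $\alpha=\sqrt{d/(8T)}$. Let $X_t$ maximize

$$\sum_{u<t}f_u(M(X))+\alpha^{-1}\log\det(I+X)$$

over $\mathcal X$. Adding the strong concavity inequalities at $X_t$ and $X_{t+1}$ gives

$$\frac{\|X_{t+1}-X_t\|_{\max}^2}{4\alpha}\le f_t(M(X_{t+1}))-f_t(M(X_t))\le2\|X_{t+1}-X_t\|_{\max}.$$

The middle term is therefore at most $16\alpha$.

Induction on $T$, using the optimality of each $X_{t+1}$, shows that every $X\in\mathcal X$ satisfies

$$\sum_{t=1}^Tf_t(M(X))\le\sum_{t=1}^Tf_t(M(X_{t+1}))+\frac{2d}\alpha.$$

Hence $\sum_tf_t(M(X))-\sum_tf_t(M(X_t))\le2d/\alpha+16\alpha T=8\sqrt{2dT}$.

By strong concavity, convex optimization finds in polynomial time a matrix $M_t\in[-1,1]^{V\times V}$ that is entrywise within $1/T$ of $M(X_t)$. This adds at most $2$ to the bound, and $8\sqrt{2dT}+2\le13\sqrt{dT}$. ∎

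## EC.3. Proofs of the Results in Section 5

### EC.3.1 Proof of Lemma 5

*Part (a).* Fix $i$ and $r\le m$, and let $N\ge3rL/\eta^2$ be the batch size. If $p_{i,S}\le1/r$, Bernstein's inequality gives

$$\mathbb P\big(|\hat p_i-p_{i,S}|>\eta/r\big)\le2\exp\big(-N\eta^2/(3r)\big)\le2\exp(-L).$$

If $p_{i,S}>1/r$, failure requires $\hat p_i<(1-\eta)/r$. This is no more likely than it is when $p_{i,S}=1/r$. A union bound over $i$ and $r$ proves the claim.

*Part (b).* Apply Lemma 1 with $Z=\{1/Q,2/Q,\dots,1\}$. Listing the products of the pairs in order gives a word $w^*$. For each $S$, take the shortest prefix that contains all pairs $(i,z)$ with $i\in S$ and $z\le p_{i,S}$. By Lemma 1, its length $h$ satisfies

$$w_i^*(h)=\lfloor Qp_{i,S}\rfloor/Q\qquad\text{for all } i\in S.$$

This rounding changes $c_r$ by at most $n/Q\le\eta$. So $w^*$ fits every accurate record.

To compute a fitting word, note that each $c_r$ is monotone. For each record $e$ and each $i\in S_e$, the fitting condition therefore says that $Qw_i(h_e)$ lies in an integer interval $[l_{e,i},u_{e,i}]$.

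Form a digraph whose vertices are the records and the letters $(i,l)$, for $1\le l\le Q$. Its arcs are

$$(i,l)\to(i,l+1),\qquad(i,l_{e,i})\to e,\qquad e\to(i,u_{e,i}+1),$$

whenever both endpoints exist. Inserting each record into $w^*$ after its position $h_e$ gives a topological order, so the digraph is acyclic. Conversely, any topological order gives a fitting word: delete the records, and let $h_e$ be the number of letters that preceded $e$.

*Part (c).* Sort the positive parts of $x'_i-x_i$ in decreasing order. Their sum exceeds $4\sigma\sum_{l\le n}1/l$. So for some $l$, the first $l$ of them all exceed $4\sigma/l$.

Let $r$ be the largest power of two with $2r-1\le l$. Then $r\in\mathcal R$ and $l<4r$. At most $r-1$ products have $x'_i>1/r$. Hence at least $r$ of these $l$ products have $x'_i\le1/r$, and each of them satisfies

$$c_r(x'_i)-c_r(x_i)=r(x'_i-x_i)>4\sigma r/l>\sigma.\qquad∎$$

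### EC.3.2 Proof of Lemma 7

Every block contains a spread. If $r\le s$, for example, assign $s/r$ different members of $D$ to each member of $U$. For a general family $\mathcal F$, exhaustive search therefore suffices.

Now let $\mathcal F$ be a union of additive families. Enumerate the members of the union, the positions $h\in\{0,\dots,nQ\}$, and the scales $r,s$. Append the coordinate $Qw_i(h)$ to $v_i$, and require this coordinate to sum to $Q$. Call the assortments that meet the resulting constraints *admissible*.

Every $S\in\mathcal F$ is admissible for some choice. For an admissible $S$, we have $p^w_{i,S}=w_i(h)$. Whether a pair is $\tau$-open thus no longer depends on $S$. Assume $r\le s$. The other case follows by reversing all pairs.

For each $t$, split $\mathcal N$ into the lists $1,\dots,t$ and $t+1,\dots,n$. Try both ways of calling one list *left* and the other *right*. Consider the following process.

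- The two lists are scanned in order, with their steps interleaved arbitrarily.
- Each scanned product is either included in $S$ or skipped.
- The most recently included left product is the *center*.
- When a right product is included, it may be paired with the center. This is allowed if the pair is $\tau$-open and the center has fewer than $s/r$ pairs so far.

A state consists of the two scan positions, the center, its number of pairs, the total number of pairs, and the partial sum of the augmented vectors. There are polynomially many states. Graph search therefore decides whether some complete scan ends with an admissible $S$ and at least $s/2$ pairs. Such pairs form an open spread, which gives outcome (i).

It remains to show that the search succeeds whenever an admissible $S$ contains an open block $U\times D$. Take the least $t$ for which $\{1,\dots,t\}$ contains at least half of $U$ or at least half of $D$. Since $U$ and $D$ are disjoint, this list contains less than half of the other set. With a suitable naming, the left list thus contains at least $r/2$ members of $U$, and the right list contains at least $s/2$ members of $D$.

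Include exactly the products of $S$. After each left member of $U$, advance the right list until $s/r$ new members of $D$ have been paired with it or the list ends. This creates at least $\min\{(r/2)(s/r),\,s/2\}=s/2$ pairs. Hence, if all searches fail, report (ii) is correct. ∎

## EC.4. Proof of Theorem 3

If $T<n^2$, then $T\le(nT)^{2/3}$ and any policy suffices. Assume $T\ge n^2$. Round the revenues to multiples of $1/T$, which changes regret by at most $2$. Let $R^*$ be the optimal revenue, and put $\mathrm{gap}(S)=R^*-\mathrm{Rev}(S)$.

*The policy.* Put $\epsilon_l=2^{-l}$, and let $l^*$ be the largest integer with $\epsilon_{l^*}\ge(n^2/T)^{1/3}$. Use throughout the value of $Q$ that Section 5 requires for accuracy $\epsilon_{l^*}/8$. Set $\mathcal F_0=\mathcal F$. In phase $l=0,\dots,l^*$, do the following.

1. Run the algorithm of Theorem 2 afresh on $\mathcal F_l$, with accuracy $\epsilon_l/8$ and $\delta=T^{-2}$.
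2. Use Lemma 5(b) to compute one word $w^l$ that fits the records of all phases $0,\dots,l$, each with its own tolerance. Let $\mathrm{Rev}_l$ denote revenue under this word.
3. Set $\mathcal F_{l+1}=\{S\in\mathcal F:\mathrm{Rev}_l(S)\ge\max_{\mathcal F}\mathrm{Rev}_l-\epsilon_l\}$.

After the last phase, offer any member of $\mathcal F_{l^*+1}$. Stop whenever the horizon ends. If a computation fails, offer any member of $\mathcal F$ from then on.

*Running time.* For each position $h$, append to $v_i$ the integers $Qw^l_i(h)$ and $TQ\rho_iw^l_i(h)$. When the first of these sums to $Q$ over $S$, the second sums to $TQ\,\mathrm{Rev}_l(S)$. Dynamic programming over partial sums therefore computes $\max_{\mathcal F}\mathrm{Rev}_l$ and a maximizer.

The same coordinates describe $\mathcal F_{l+1}$ as a union of at most $nQ+1$ additive families. Their dimension exceeds that of $\mathcal F$ by two, regardless of $l$. All phases thus run in polynomial time.

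*Regret.* Except with probability at most $1/T$, all records are accurate and (6) holds in every phase. On this event, we prove by induction that

$$\{S\in\mathcal F:\mathrm{gap}(S)\le\epsilon_l\}\subseteq\mathcal F_l\subseteq\{S\in\mathcal F:\mathrm{gap}(S)\le3\epsilon_l\}. \tag{EC.1}$$

This is clear for $l=0$. Suppose that it holds up to $l$.

For $S\in\mathcal F$, let $j\le l$ be the largest index with $\mathrm{gap}(S)\le\epsilon_j$. Then $S\in\mathcal F_j$. Since $w^l$ fits the records of phase $j$, conclusion (6) gives

$$|\mathrm{Rev}_l(S)-\mathrm{Rev}(S)|\le\epsilon_j/8\le\max\{\epsilon_l/8,\ \mathrm{gap}(S)/4\}.$$

In particular, $|\max_{\mathcal F}\mathrm{Rev}_l-R^*|\le\epsilon_l/8$.

If $\mathrm{gap}(S)\le\epsilon_l/2$, then $\mathrm{Rev}_l(S)\ge\max_{\mathcal F}\mathrm{Rev}_l-3\epsilon_l/4$, so $S\in\mathcal F_{l+1}$. If $S\in\mathcal F_{l+1}$, then

$$\mathrm{gap}(S)\le9\epsilon_l/8+\max\{\epsilon_l/8,\ \mathrm{gap}(S)/4\}.$$

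This implies $\mathrm{gap}(S)\le3\epsilon_l/2=3\epsilon_{l+1}$ and completes the induction.

By (EC.1) and Theorem 2, the regret is at most

$$\sum_{l=0}^{l^*}3\epsilon_l\cdot\tilde O\big(n^2/\epsilon_l^3\big)+3T\epsilon_{l^*+1}+O(1)=\tilde O\big((nT)^{2/3}\big).\qquad∎$$

## EC.5. Proof of Theorem 4

Each part of the proof uses finitely many words and finitely many customers. By Lemma 2, we can replace the words by MDMs while changing all choice probabilities and all distributions of observations by arbitrarily small amounts. The inequalities below leave room for such a change. It therefore suffices to work with words.

### EC.5.1 The construction

Let $K$ be a power of two, and put $Q=130K$ and $n'=\lfloor n/3\rfloor$. The products and their revenues are as follows.

| Products | Revenue |
|---|---|
| Outside option $O$ | $0$ |
| Premium product $P$ | $1$ |
| $A_1,\dots,A_{n'}$ | $0.4$ |
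| $B_1,\dots,B_{n'}$ | $0.5$ |
| Auxiliary products $H_1,\dots,H_{\log_2K}$ | $0.45$ |
| Any remaining products, called dummies | $0$ |

For each value of $K$ chosen below, the assumed lower bound on $n$ ensures that there are enough products. The *base word* has three parts.

1. The *opening* contains $58K+1$ copies of each $A_i$, then $40K$ copies of each $B_j$, then $2^l$ copies of each $H_l$, and finally $30K$ copies of $P$.
2. There follow $K$ *stages*, each equal to $A_1\cdots A_{n'}B_1\cdots B_{n'}$.
3. The word ends with $Q$ copies of $O$, followed by all remaining letters.

A *variant* is obtained by permuting letters within stages.

For $1\le t\le K$, say that an assortment has *type* $(i,j,t)$ if, apart from $O$ and dummies, it consists of $P$, $A_i$, $B_j$ and the unique set of auxiliary products that has $2K-2t$ letters in the opening.

**Lemma EC.1.**

*a) An assortment of type $(i,j,t)$ has one of two choice distributions, according to whether $A_i$ or $B_j$ comes first in stage $t$. The second is obtained from the first by moving mass $1/Q$ from $A_i$ to $B_j$. Their revenues are $(74.1K-0.1)/Q$ and $74.1K/Q$. Their Kullback–Leibler divergence, in either direction, is at most $6/Q^2$.*

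*b) An assortment with no type has the same choice distribution in all variants. If it contains $O$, its revenue is at most $72K/Q$.*

*Proof.* An assortment of type $(i,j,t)$ has $Q-(2t-1)$ letters in the opening and two letters in each stage. Its $Q$th letter is therefore its first letter in stage $t$.

If that letter is $A_i$, the counts of $A_i$, $B_j$, the auxiliary products and $P$ are

$$58K+1+t,\qquad40K+t-1,\qquad2K-2t,\qquad30K.$$

These counts give the stated revenues. The divergence is at most the $\chi^2$ divergence, which is at most $Q^{-2}(130/58+130/40)\le6/Q^2$. This proves (a).

For (b), consider the letters of $S$ that belong to the classes $A$, $B$ and $H$. Let $N_0$ be their number in the opening. Let $N_1$ be their number in the opening and the stages together. The following bounds hold.

| Numbers of $A$- and $B$-products in $S$ | Bound |
|---|---|
| $(0,0),(0,1),(0,2),(1,0)$ | $N_1\le84K$ |
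| $(1,1)$ | $N_1\le102K$ |
| $(2,0),(0,3)$ | $116K\le N_0\le N_1\le125K$ |
| All other cases | $N_0\ge138K$ |

The variant matters only if the $Q$th letter of $S$ lies in a stage. If $P\notin S$, this requires $N_0<130K\le N_1$, which the table excludes. If $P\in S$, it requires $N_0<100K\le N_1$. This leaves only the case $(1,1)$, in which $S$ has a type.

Finally, let $S$ contain $O$ and have no type. There are three cases.

- If $P\notin S$, its revenue is at most $1/2=65K/Q$.
- If $P\in S$ and $N_1\le84K$, its revenue is at most $(30K+42K)/Q$.
- If $P\in S$ and $N_0\ge116K$, at most $14K$ of its first $Q$ letters are $P$. Its revenue is then at most $(14K+58K)/Q$. ∎

### EC.5.2 Proof of part (a)

Let $K$ be the least power of two with $n'KQ^2\ge48T$. Since $T\ge n$, we have $Q=O((T/n)^{1/3})$.

Draw a random variant as follows. In each stage, list the pairs $\{A_i,B_i\}$ one after another, and order each pair by an independent fair coin. Draw assortments uniformly from the $n'K$ assortments of types $(i,i,t)$ that contain $O$ and no dummy. Each has at most $4+\log_2K$ products.

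Condition on all coins except the one for $(i,t)$. By Lemma EC.1, the two possible distributions of the sample have divergence at most $6T/(n'KQ^2)\le1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$.

The two possible shares of $B_i$ differ by $1/Q$. Averaged over the coin, every estimate of this share thus has expected absolute error at least $(1-1/4)/(2Q)$. Both shares are at least $4/13$. So the expected loss, averaged over variants and assortments, is at least $3/(26Q)=\Omega((n/T)^{1/3})$. Some variant has at least this expected loss. The total variation claim follows from $\mathrm{loss}\le\mathrm{TV}$. ∎

### EC.5.3 Proof of parts (b) and (c)

Define the variant $w^{ijt}$ by changing only stage $t$ of the base word. Put $A_i$ last among the $A$-products, put $B_j$ first among the $B$-products, and interchange these two letters. No other pair consisting of an $A$-product and a $B$-product changes its order. By Lemma EC.1, this variant differs from the base model only on assortments of type $(i,j,t)$.

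There are $W=(n')^2K$ types. Consider any algorithm that uses at most $T$ customers, where

$$48T\le WQ^2. \tag{EC.2}$$

Under the base word, some type $(i,j,t)$ is offered at most $T/W$ times in expectation. By the chain rule, the divergence between the distributions of the entire interaction under the base word and under $w^{ijt}$ is at most $6T/(WQ^2)\le1/8$. Their total variation distance is therefore at most $1/4$.

*Part (b).* Let $K$ be the largest power of two with $1/Q\ge3\epsilon$. On assortments of type $(i,j,t)$, the two models are at distance $1/Q$. No output is $\epsilon$-accurate for both. Success with probability $2/3$ under both models would require the two distributions of the interaction to be at distance at least $1/3$. Hence (EC.2) must fail, and

$$T>WQ^2/48=\Omega(n^2/\epsilon^3).$$

*Part (c).* Let $K$ be the least power of two that satisfies (EC.2). Since $T\ge n^2$, we have $Q=O((T/n^2)^{1/3})$.

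Under $w^{ijt}$, the policy offers type $(i,j,t)$ at most $T/W+T/4\le T/2$ times in expectation. By Lemma EC.1, every other assortment in $\mathcal F$ earns at least $1/(10Q)$ less than an assortment of this type. The regret is therefore at least

$$\frac{T}{20Q}=\Omega\big((nT)^{2/3}\big).\qquad∎$$
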